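# MAXIMUM LIKELIHOOD ESTIMATION FOR POSITIVE DEFINITE TABLES ON DETERMINANTAL VARIETIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A *table* is a nonzero matrix $U=(u_{ij})$ with nonnegative real entries. A maximum likelihood estimate of rank $r$ for $U$ is a matrix that maximizes

$$L(P)=\prod_{i,j}p_{ij}^{u_{ij}}$$

among the probability matrices of rank at most $r$. It is convenient to drop the normalization and use the divergence

$$D(U\|P)=\sum_{i,j}\Big(u_{ij}\log\frac{u_{ij}}{p_{ij}}-u_{ij}+p_{ij}\Big),$$

with the usual conventions at zero. A nonnegative matrix of rank at most $r$ that minimizes $D(U\|P)$ will be called a *best fit of rank $r$*. Optimizing over scalar multiples shows that a best fit has the same total as $U$. Thus the maximum likelihood estimates are the best fits divided by this total.

The 100 Swiss Francs problem and its conjectured generalizations ask for the best fits of a table with one value on the diagonal and one value off it. Here we let the off-diagonal counts vary. For positive definite tables, in every size and rank, we find the sharp lower bound on $D(U\|P)$ in terms of the largest diagonal entry and the smallest eigenvalue. We then determine best fits for tables built from $r$ classes of nearly equal size, when the counts between classes are given by a positive semidefinite block matrix with constant diagonal.

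## 2. Beyond the 100 Swiss Francs Table

Write $J$ for the all-ones matrix. A partition $\pi$ of $\{1,\dots,n\}$ is *balanced* if its class sizes differ by at most one. Let $E_\pi$ be the matrix whose $(i,j)$ entry is $1/k$ if $i$ and $j$ lie in a common class of size $k$, and $0$ otherwise.

Sturmfels conjectured that $2J+2E_\pi$, with two classes of size two, is a best fit of rank 2 for the $4\times4$ table $2J+2I$. After partial results in [3], this was proved by Zhu, Jiang and Gao. They proposed the following extension [7, Conjectures 11 and 12].

**Conjecture 1.** *Let $0<t<s$, and let $\pi$ be a balanced partition into two classes. Then $tJ+(s-t)E_\pi$ is a best fit of rank 2 for the $n\times n$ table $tJ+(s-t)I$.*

The main theorem of Merberg [6] is the case $n=4$ and $1<s/t<2.761\ldots$. At the limiting value $t=0$, Lavi [5] has shown that a row-stochastic matrix of rank at most $r$ has diagonal product at most that of $E_\pi$, for $\pi$ balanced with $r$ classes.

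Our first theorem is a bound for all tables with a given diagonal and spectral constraint. For $1\le r\le n$, let $m_1,\dots,m_r$ be the class sizes of a balanced partition, and put

$$\delta_{n,r}(s,t)=\sum_{k=1}^r m_k\Big[s\log s+(m_k-1)t\log t-\big(s+(m_k-1)t\big)\log\frac{s+(m_k-1)t}{m_k}\Big].$$

**Theorem 1.** *Let $0<t<s$ and $1\le r\le n$. Let $U$ be a symmetric $n\times n$ table whose diagonal entries are at most $s$ and whose eigenvalues are at least $s-t$. Then every nonnegative matrix $P$ of rank at most $r$ satisfies*

$$D(U\|P)\ \ge\ \delta_{n,r}(s,t).$$

*Equality holds if and only if there is a balanced partition $\pi$ into $r$ classes such that*

1. *$u_{ii}=s$ and $u_{ij}=t$ whenever $i\ne j$ lie in the same class, and*
2. *$P=U-(s-t)(I-E_\pi)$.*

Every positive definite table other than a multiple of $I$ satisfies the hypothesis, with $s$ its largest diagonal entry and $s-t$ its smallest eigenvalue. The single choice $U=tJ+(s-t)I$, with $r=2$, gives Conjecture 1 and hence the theorem of [6].

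The equality conditions put no further restriction on the counts between different classes. This leads to exact solutions for a much larger family of tables, which need not be symmetric.

**Theorem 2.** *Let $\pi$ be a balanced partition of $\{1,\dots,n\}$ into $r$ classes. Let $W$ be a nonnegative symmetric matrix that is constant on each of the $r^2$ blocks defined by $\pi$, with the same value $t>0$ on all diagonal blocks.*

1. *Suppose $W$ is positive semidefinite. Let $\alpha>0$, and let $S$ be any doubly stochastic matrix supported on the diagonal blocks. Then $W+\alpha E_\pi$ is a best fit of rank $r$ for $W+\alpha S$. It is the only one if $w_{ij}<t$ outside the diagonal blocks.*
2. *Suppose $W$ is not positive semidefinite and $r<n$. Then for some $\alpha>0$, the matrix $W+\alpha E_\pi$ is not a best fit of rank $r$ for $W+\alpha I$.*

For example, the table on the left below has the matrix on the right as its unique best fit of rank 3.

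$$\begin{pmatrix}5&3&2&2&1&1\\3&5&2&2&1&1\\2&2&5&3&2&2\\2&2&3&5&2&2\\1&1&2&2&5&3\\1&1&2&2&3&5\end{pmatrix}\qquad\qquad\begin{pmatrix}4&4&2&2&1&1\\4&4&2&2&1&1\\2&2&4&4&2&2\\2&2&4&4&2&2\\1&1&2&2&4&4\\1&1&2&2&4&4\end{pmatrix}$$

The fits in Theorem 2(1) have at most $r$ distinct rows, and so have nonnegative rank at most $r$. They therefore also maximize the likelihood in the latent class model with $r$ classes.

We will reduce Theorem 1 to the table $tJ+(s-t)I$ by adding the same matrix to $U$ and to $P$. This destroys the rank condition, so no statement about matrices of bounded rank, such as Conjecture 1, can finish the argument. What survives is a bound on the number of positive eigenvalues. The next result, proved in Section 3, shows that this is enough.

**Proposition 1.** *Let $t,\alpha>0$ and $1\le r\le n$. Let $A$ be a symmetric $n\times n$ matrix, of any rank, with at most $r$ positive eigenvalues and with $tJ+A$ nonnegative. Then*

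$$D(tJ+\alpha I\,\|\,tJ+A)\ \ge\ \delta_{n,r}(t+\alpha,t).$$

*Equality holds if and only if $A=\alpha E_\pi$ for a balanced partition $\pi$ into $r$ classes.*

*Proof of Theorem 1.* Put $\alpha=s-t$, $W=U-\alpha I$ and $\bar P=(P+P^T)/2$. The matrix $W$ is positive semidefinite with diagonal entries at most $t$, so $tJ-W$ is entrywise nonnegative.

Let $A=\bar P-W$. For $v\in\ker P$ we have $v^TAv=-v^TWv\le0$. Since $\dim\ker P\ge n-r$, the matrix $A$ has at most $r$ positive eigenvalues.

For scalars $u,p\ge0$ and $c>0$,

$$\frac{d}{dc}D(u+c\,\|\,p+c)=\log\frac{u+c}{p+c}+1-\frac{u+c}{p+c}\le0,$$

with strict inequality when $u\ne p$. We first use convexity and the symmetry of $U$, and then add $tJ-W$ to both arguments:

$$D(U\|P)\ \ge\ D(U\|\bar P)\ \ge\ D(tJ+\alpha I\,\|\,tJ+A)\ \ge\ \delta_{n,r}(s,t).\tag{1}$$

Suppose that equality holds throughout. By Proposition 1, $\bar P=W+\alpha E_\pi$. This differs from $U$ at every entry of a diagonal block of size at least two. Hence $tJ-W$ vanishes on those blocks, which is the first condition. Equality in the first step of (1) gives $p_{ij}=p_{ji}$ whenever $u_{ij}>0$. If $u_{ij}=0$, then $i$ and $j$ lie in different classes, so $\bar p_{ij}=0$ and $p_{ij}=p_{ji}=0$. Thus $P=\bar P$, which gives the second condition.

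Conversely, assume both conditions. If $i,j$ lie in one class, then $(e_i-e_j)^TW(e_i-e_j)=0$, so rows $i$ and $j$ of $W$ agree. Hence $P=W+\alpha E_\pi$ is nonnegative and has rank at most $r$. Summing over the diagonal blocks gives $D(U\|P)=\delta_{n,r}(s,t)$. □

*Proof of Theorem 2.* (1) For $S=I$, apply Theorem 1 with $s=t+\alpha$. If $w_{ij}<t$ between classes, any partition in the equality case refines $\pi$. It also has $r$ classes, so it equals $\pi$.

If $S$ is a permutation matrix preserving the classes, then $WS=W$ and $E_\pi S=E_\pi$. The claim then follows from the case $S=I$ by permuting columns.

By Birkhoff's theorem, a general $S$ is a convex combination of such permutation matrices. A best fit maximizes $\sum(u_{ij}\log p_{ij}-p_{ij})$, which is affine in $U$. Since $W+\alpha E_\pi$ is optimal for each term of the combination, it is optimal for $W+\alpha S$. (This is the convexity of logarithmic Voronoi cells [1].) Any other best fit must also be optimal for each term of positive weight, which gives uniqueness.

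(2) Let $-\alpha$ be a negative eigenvalue of $W$. The range of $W$ lies in the $r$-dimensional range of the projection $E_\pi$, so $W+\alpha E_\pi$ has rank at most $r-1$. As $r<n$, it differs from $W+\alpha I$ in some entry. Correcting that entry lowers the divergence and leaves the rank at most $r$. □

## 3. Matrices with Few Positive Eigenvalues

We now prove Proposition 1. By homogeneity we may take $t=1$. We may also assume that all $a_{ij}>-1$, since otherwise the divergence is infinite. Up to a term independent of $A$, the divergence is the negative of

$$G_\alpha(A)=\sum_{i,j}\big(\log(1+a_{ij})-a_{ij}\big)+\alpha\sum_i\log(1+a_{ii}).$$

Having at most $r$ positive eigenvalues is a closed condition, and $G_\alpha\to-\infty$ when an entry tends to $-1$ or to $\infty$. So the maximum $V(\alpha)$ of $G_\alpha$ is attained. We must compare it with

$$g(\alpha)=G_\alpha(\alpha E_\pi)=\sum_k m_k\big[(m_k+\alpha)\log(1+\alpha/m_k)-\alpha\big].$$

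The plan is to bound only the diagonal of a maximizer, and then to integrate in $\alpha$.

**Proposition 2.** *If $\alpha>0$ and $A$ attains $V(\alpha)$, then*

$$\sum_i\log(1+a_{ii})\ \le\ \sum_k m_k\log(1+\alpha/m_k)=g'(\alpha).$$

*Equality forces $A=\alpha E_\pi$ for a balanced partition $\pi$ into $r$ classes.*

Fix such a maximizer $A$. Decompose it into positive and negative parts,

$$A=\alpha(Y-M),$$

where $Y$ and $M$ are positive semidefinite, $YM=0$, and $\operatorname{rank}Y\le r$. Put

$$x_i=a_{ii}/\alpha,\qquad y_i=Y_{ii},\qquad \Delta=\operatorname{tr}(Y-Y^2).$$

We begin with the critical equations. They are analogous to the likelihood equations studied in [2] and [4].

**Lemma 1.** *The numbers $x_i$ and the eigenvalues of $Y$ and $M$ lie in $[0,1]$. Moreover,*

$$\sum_{j\ne i}\frac{a_{ij}^2}{1+a_{ij}}=\frac{a_{ii}(\alpha-a_{ii})}{1+a_{ii}},\qquad 1\le i\le n,\tag{2}$$

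*and*

$$\Delta=\frac1\alpha\sum_{i,j}\frac{a_{ij}^2}{1+a_{ij}}\Big(\frac{y_i+y_j}2-Y_{ij}\Big).\tag{3}$$

*If $\Delta=0$ and $M=0$, then, after reordering the indices, $A/\alpha$ is a direct sum of zero blocks and of blocks $J/k$ of size $k\times k$, for various $k$.*

*Proof.* The gradient of $G_\alpha$ at $A$ is the symmetric matrix $B$ with

$$b_{ii}=\frac{\alpha-a_{ii}}{1+a_{ii}},\qquad b_{ij}=-\frac{a_{ij}}{1+a_{ij}}\quad(i\ne j).$$

For any $X$ and small $\varepsilon$, the matrix $(I+\varepsilon X)A(I+\varepsilon X)^T$ is feasible, by Sylvester's law of inertia. Differentiating at $\varepsilon=0$ gives $\operatorname{tr}(XAB)=0$. Hence $AB=BA=0$.

Let $K=(a_{ij}b_{ij})$. The formulas for $B$ say that

$$A+B+K=\alpha I.$$

The row sums of $K$ are the diagonal entries of $AB$, so they vanish. This is (2). Thus $K$ is the Laplacian of the graph with nonnegative edge weights $a_{ij}^2/(1+a_{ij})$. By (2), $0\le a_{ii}\le\alpha$ and $K_{ii}\le\alpha$, so the eigenvalues of $K$ lie in $[0,2\alpha]$.

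If $Av=\alpha\mu v$ with $\mu\ne0$, then $Bv=0$, and so $Kv=\alpha(1-\mu)v$. It follows that $|\mu|\le1$ and that $KY=\alpha(Y-Y^2)$. Taking traces gives (3).

Finally, suppose $\Delta=0$ and $M=0$. Then $A/\alpha$ is idempotent and $KA=0$. Each column of $A$ is therefore constant on the connected components of the graph. Since $A$ is symmetric and block diagonal along these components, each diagonal block of $A/\alpha$ is constant. A constant idempotent block of size $k$ is $0$ or $J/k$. □

Let $m=\lfloor n/r\rfloor$ and $\chi(x)=\log(1+\alpha x)$. Let $\ell$ be the affine function that agrees with $\chi$ at $1/(m+1)$ and $1/m$, and let $\lambda>0$ be its slope. Then $\phi=\ell-\chi$ is strictly convex, and it is negative exactly between these two points. Every $m_k$ is $m$ or $m+1$, so

$$g'(\alpha)=\sum_km_k\,\ell(1/m_k)=n\ell(0)+\lambda r.$$

The inequality of Proposition 2 is therefore equivalent to

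$$\sum_i\phi(x_i)+\lambda\Big(r-\sum_ix_i\Big)\ \ge\ 0.\tag{4}$$

The comparison at two consecutive reciprocals also appears in Lavi's proof for stochastic matrices [5]. So do two tools used below: the estimate $r\ge2\operatorname{tr}Y-\operatorname{tr}Y^2$, and the reduction to a vertex of a polytope. His argument relies on nonnegative entries and bounded rank, neither of which is available for $A$.

**Lemma 2.** *If $m=1$, then (4) holds, and equality forces $\Delta=0$ and $M=0$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $Y$, so that $x_i\le y_i\le\Pi_{ii}$. We claim that $\chi(x_i)\le\ell(\Pi_{ii})$, with equality only if $x_i=\Pi_{ii}$. This is clear when $x_i\le1/2$ or $x_i=1$, because then $\chi(x_i)\le\ell(x_i)$.

Suppose that $1/2<x_i<1$, and set

$$a=a_{ii},\qquad p=1+a,\qquad b=\frac{\alpha-a}{p},\qquad p_0=1+\frac\alpha2,\qquad b_0=\frac{\alpha}{2p_0}.$$

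Then $0<b<b_0$ and $p(1+b)=p_0(1+b_0)=1+\alpha$. The right side of (2) is $ab$, which is at most $(\alpha/2)^2/p_0$. Hence $a_{ij}\le\alpha/2$ for all $j\ne i$, and (2) now gives $\sum_{j\ne i}a_{ij}^2\le abp_0$.

Since $a\le\alpha y_i=(\Pi A)_{ii}$, the Cauchy–Schwarz inequality gives $a^2\le\Pi_{ii}(a^2+abp_0)$. Also, because $a>\alpha/2$ and $p>p_0$,

$$\frac a{p_0}+b>\frac\alpha2\Big(\frac1{p_0}+\frac1p\Big)\ge\frac{\alpha}{\sqrt{pp_0}}.$$

Combining these,

$$1-\Pi_{ii}\le\frac{b}{a/p_0+b}<\frac{b\sqrt{pp_0}}{\alpha}=\frac12\cdot\frac{b/\sqrt{1+b}}{b_0/\sqrt{1+b_0}}\le\frac{\log(1+b)}{2\log(1+b_0)}.$$

The last step uses $b/\sqrt{1+b}=2\sinh(\tfrac12\log(1+b))$ and the convexity of $\sinh$ on $[0,\infty)$. Now $\lambda=2\log(1+b_0)$ and $\log(1+b)=\ell(1)-\chi(x_i)$. We conclude that $\chi(x_i)<\ell(\Pi_{ii})$, which proves the claim.

Summing over $i$ and using $\operatorname{tr}\Pi\le r$ gives (4). In the case of equality, $\operatorname{tr}(\Pi-Y)+\operatorname{tr}M=0$, so $Y=\Pi$ and $M=0$. □

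For $m\ge2$ we use the squared correlations of $Y$. An index with $y_i=0$ gives a zero row of $Y$, and we omit such indices from all sums involving the following quantities:

$$z_{ij}=\frac{Y_{ij}^2}{y_iy_j}\in[0,1],\qquad \sigma_i=\sum_jz_{ij}y_j=\frac{(Y^2)_{ii}}{y_i}\le1.$$

Note that $z_{ii}=1$ and $\Delta=\sum_iy_i(1-\sigma_i)$. We also need the increasing concave functions

$$h(x)=\frac{x}{1+x},\qquad c(y)=h(\alpha y)=y\chi'(y).$$

The next lemma shows that correlations strictly between $0$ and $1$ must contribute either to $\Delta$ or to the negative part of $A$.

**Lemma 3.** *We have*

$$\Delta+\operatorname{tr}M\ \ge\ \sum_{i,j}y_iy_jz_{ij}\,h\big(c(y_i)(1-\sqrt{z_{ij}})\big).$$

*Proof.* Every summand in (3) is nonnegative, and $\operatorname{tr}M\ge\operatorname{tr}M^2=\sum M_{ij}^2$ by Lemma 1. Fix $i,j$ with $y_i,y_j>0$, and write

$$e=a_{ij}/\alpha,\qquad \bar y=(y_i+y_j)/2,\qquad k=c(\bar y)(1-\sqrt{z_{ij}}).$$

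Since $|Y_{ij}|\le\bar y\sqrt{z_{ij}}$, the pair $(i,j)$ contributes at least

$$\frac{\alpha e^2}{1+\alpha e}\,\bar y\,(1-\sqrt{z_{ij}})+(Y_{ij}-e)^2$$

to $\Delta+\operatorname{tr}M^2$.

If $e\le\bar y$, this is at least $ke^2+(Y_{ij}-e)^2\ge h(k)Y_{ij}^2$. If $e>\bar y$, the first term alone is at least $k\bar y^2\ge h(k)Y_{ij}^2$, because $e^2/(1+\alpha e)$ increases for $e>0$.

By concavity, $h(k)$ is at least the average of $h(c(y_i)(1-\sqrt{z_{ij}}))$ and $h(c(y_j)(1-\sqrt{z_{ij}}))$. Summing over $i,j$ and using symmetry completes the proof. □

**Lemma 4.** *If $m\ge2$, then (4) holds, and equality forces $\Delta=0$ and $M=0$.*

*Proof.* Put $\kappa=\chi'(1/m)$, so that $0<\kappa<\lambda$. Let $f$ equal $\phi$ on $[0,1/m]$, and continue it along its tangent line to the right of $1/m$. Then $f$ is convex, $f\le\phi$, and $f'\le\lambda-\kappa$. Consequently

$$\phi(x_i)\ge f(x_i)\ge f(y_i)-(\lambda-\kappa)M_{ii}.$$

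Also $r\ge2\operatorname{tr}Y-\operatorname{tr}Y^2$, so $r-\sum x_i\ge\Delta+\operatorname{tr}M$. Since $f(0)>0$, the left side of (4) is at least

$$T=\sum_{i:\,y_i>0}f(y_i)+\lambda\Delta+\kappa\operatorname{tr}M.$$

It suffices to show that $T\ge\frac{\kappa}{32}(\Delta+\operatorname{tr}M)$.

*Step 1: the negative values of $f$.* The function $N\mapsto N\phi(1/N)$ vanishes at $m$ and $m+1$, and it differs from $\int_0^\alpha\frac{\tau\,d\tau}{N+\tau}$ by an affine function. Hence for $N=m+\zeta$ with $0\le\zeta\le1$,

$$-Nf(1/N)=\zeta(1-\zeta)\int_0^\alpha\frac{\tau\,d\tau}{(m+\tau)(m+1+\tau)(N+\tau)}.$$

We have $(m+\tau)(m+1+\tau)\ge\frac mN(N+\tau)^2$ and $\int_0^\alpha\frac{\tau\,d\tau}{(N+\tau)^3}=\frac{c(1/N)^2}{2N}$. Therefore

$$-Nf(1/N)\le\frac{\zeta(1-\zeta)}{2m}\,c(1/N)^2.\tag{5}$$

Here $c(1/N)^2\le c(1/m)=\kappa/m$, so the right side is at most $\kappa/32$. As $f\ge0$ outside $[1/(m+1),1/m]$, we obtain

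$$f(y)\ge-\kappa y/32\qquad\text{for all }y\ge0.\tag{6}$$

*Step 2: averaging over rows.* By the symmetry of $z_{ij}$ and by (6),

$$\sum_jf(y_j)=\sum_iy_i\sum_jz_{ij}f(y_j)+\sum_j(1-\sigma_j)f(y_j)\ \ge\ \sum_iy_i\sum_jz_{ij}f(y_j)-\frac{\kappa\Delta}{32}.$$

Let $N_i=\sum_jz_{ij}$, and let $\xi_i$ be the point of $[1/(m+1),1/m]$ nearest to $1/N_i$. Put

$$\beta_i(y)=f(y)-f(\xi_i)-f'(\xi_i)(y-\xi_i)\ge0.$$

Since $f'(1/(m+1))<0<f'(1/m)$, we have $f'(\xi_i)(1-N_i\xi_i)\ge0$. Together with $\sigma_i\le1$, this gives

$$\begin{aligned}\sum_jz_{ij}f(y_j)&=N_if(\xi_i)+f'(\xi_i)(\sigma_i-N_i\xi_i)+\sum_jz_{ij}\beta_i(y_j)\\&\ge N_if(\xi_i)-(\lambda-\kappa)(1-\sigma_i)+\sum_jz_{ij}\beta_i(y_j).\end{aligned}$$

It follows that

$$T\ \ge\ \sum_iy_i\Big(N_if(\xi_i)+\sum_jz_{ij}\beta_i(y_j)\Big)+\frac{31\kappa}{32}(\Delta+\operatorname{tr}M).$$

By Lemma 3, $T\ge\frac\kappa{32}(\Delta+\operatorname{tr}M)+\sum_iy_iR_i$, where

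$$R_i=N_if(\xi_i)+\sum_jz_{ij}\Big[\beta_i(y_j)+\frac{15}{16}\kappa y_j\,h\big(c(y_i)(1-\sqrt{z_{ij}})\big)\Big].$$

*Step 3: each $R_i$ is nonnegative.* If $N_i\notin(m,m+1)$, then $f(\xi_i)=0$ and there is nothing to prove. So let $N_i=m+\zeta$ with $0<\zeta<1$, and write

$$\xi=1/N_i,\qquad c_0=c(\xi),\qquad v_j=\min(1,y_j/\xi).$$

We use three estimates.

- On $[0,\xi]$ we have $f''=(\chi')^2\ge\chi'(\xi)^2$. Hence $\beta_i(y_j)\ge\frac12c_0^2(1-v_j)^2$.
- We have $\kappa\xi=c_0\frac{1+\alpha\xi}{1+\alpha/m}\ge\frac{m}{N_i}c_0$. Hence $\kappa y_j\ge\frac{2}{2+\zeta}c_0v_j$.
- By concavity, $c(y_i)\ge c_0v_i$. Since $c_0v_i\le1$, concavity of $h$ then gives $h(c(y_i)x)\ge c_0v_i\,h(x)$ for $x\ge0$.

Let $\theta=\frac{15}{8(2+\zeta)}$, and define

$$q(z)=\min_{0\le v\le1}z\big[(1-v)^2+2\theta v_iv\,h(1-\sqrt z)\big],\qquad 0\le z\le1.$$

The three estimates, together with (5) and $m\ge2$, give

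$$\frac{2R_i}{c_0^2}\ \ge\ -\frac{\zeta(1-\zeta)}2+(1-v_i)^2+\sum_{j\ne i}q(z_{ij}).\tag{7}$$

The function

$$z\,h(1-\sqrt z)=z-\sum_{l\ge0}2^{-l-1}z^{1+l/2}$$

is concave. So $q$ is concave, and $q(0)=q(1)=0$. The vector $(z_{ij})_{j\ne i}$ lies in the slice of the unit cube with coordinate sum $m-1+\zeta$. Each vertex of this slice has one coordinate equal to $\zeta$ and all others in $\{0,1\}$. Hence $\sum_{j\ne i}q(z_{ij})\ge q(\zeta)$.

With $\rho=\sqrt\zeta$,

$$\frac{\theta\,h(1-\rho)}{1-\zeta}=\frac{15}{8(2+\rho^2)(2+\rho-\rho^2)}\ge\frac3{10},$$

because the two factors in parentheses have sum at most $5$. Put $\eta=\frac3{10}(1-\zeta)$. Using $v_iv\ge1-(1-v_i)-(1-v)$ and completing two squares, we find

$$(1-v_i)^2+q(\zeta)\ \ge\ 2\zeta\eta-\zeta^2\eta^2-\zeta\eta^2=\zeta\eta\big(2-(1+\zeta)\eta\big)\ \ge\ \frac{51}{100}\,\zeta(1-\zeta).$$

By (7), $R_i\ge0$. □

*Proof of Proposition 2.* Lemmas 2 and 4 give (4). In the case of equality, $A/\alpha$ has the block form described in Lemma 1. Each $x_i$ is then $0$ or the reciprocal of an integer, so $\phi(x_i)\ge0$. Moreover $\sum x_i=\operatorname{rank}Y\le r$ is the number of nonzero blocks. Equality in (4) therefore forces exactly $r$ blocks, all of size $m$ or $m+1$, and no zero block. □

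*Proof of Proposition 1.* Let $0\le\alpha'<\alpha$, and let $A$ attain $V(\alpha)$. By Proposition 2,

$$V(\alpha)-V(\alpha')\le G_\alpha(A)-G_{\alpha'}(A)=(\alpha-\alpha')\sum_i\log(1+a_{ii})\le(\alpha-\alpha')g'(\alpha).$$

Sum this over a subdivision of $[0,\alpha]$ and let the mesh tend to zero. Since $V(0)=g(0)=0$, we get $V(\alpha)\le g(\alpha)$. Thus $\alpha E_\pi$ is a maximizer, and its divergence is $\delta_{n,r}(1+\alpha,1)$.

Now let $A$ be any maximizer at $\alpha>0$. The function $\alpha'\mapsto g(\alpha')-G_{\alpha'}(A)$ is nonnegative and vanishes at $\alpha$, so its derivative vanishes there. This is the equality case of Proposition 2, so $A=\alpha E_\pi$ for a balanced $\pi$. □

## 4. Hierarchical, Rectangular and Multiway Tables

We give three applications of Theorem 2. In the first, the table of Conjecture 1 is replaced by one with any number of levels of similarity.

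**Corollary 1.** *Consider a rooted tree whose leaves all have depth $H\ge1$, and in which vertices of equal depth have equally many children. Let $0<t_0\le\dots\le t_{H-1}<t_H$. For leaves $i,j$ whose last common ancestor has depth $k$, let $u_{ij}=t_k$. Let $r$ be the number of vertices at some depth $l\ge1$. Then a best fit of rank $r$ is obtained by averaging $U$ over each of the $r$ diagonal blocks defined by these vertices.*

*Proof.* Let $J_k$ be the $0/1$ matrix recording which pairs of leaves share an ancestor at depth $k$. It is positive semidefinite, and hence so is

$$W=t_0J+\sum_{k=1}^{l-1}(t_k-t_{k-1})J_k.$$

This matrix is constant on blocks and equals $t_{l-1}$ on the diagonal blocks. The difference $U-W$ is nonnegative, is supported on the diagonal blocks, and has constant positive row and column sums. Theorem 2(1) applies. □

Next we allow rectangular tables with unequal margins. Split the rows into $r$ nonempty classes, and likewise the columns. Write $[i]$ and $[j]$ for the class labels, in $\{1,\dots,r\}$, of row $i$ and column $j$.

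**Corollary 2.** *Let $(\gamma_{ij})$ be a nonnegative matrix that vanishes when $[i]\ne[j]$ and has total $1$ on each diagonal block. Suppose its row sums $\mu_i$ and column sums $\nu_j$ are positive. Let $(w_{kl})$ be a nonnegative positive semidefinite $r\times r$ matrix with constant positive diagonal, and let $\alpha>0$. Then the table*

$$u_{ij}=\mu_i\nu_j\,w_{[i][j]}+\alpha\gamma_{ij}$$

*has $p_{ij}=\mu_i\nu_j\big(w_{[i][j]}+\alpha\mathbf 1_{[i]=[j]}\big)$ as a best fit of rank $r$.*

*Proof.* We compare the proposed fit with a fixed competitor $P$. By approximating $\gamma$ with rational matrices having the same support and block totals, we may assume that all $m\gamma_{ij}$ are integers for some positive integer $m$.

List the cells as $(i_1,j_1),\dots,(i_{rm},j_{rm})$, with $(i,j)$ repeated $m\gamma_{ij}$ times. The class labels give a partition $\pi$ of this list into $r$ classes of size $m$. Define

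$$W'_{kl}=w_{[i_k][j_l]},\qquad P'_{kl}=\frac{p_{i_kj_l}}{\mu_{i_k}\nu_{j_l}}.$$

Then $\operatorname{rank}P'\le r$, and

$$\sum_{k,l}\big((W'+\alpha mI)_{kl}\log P'_{kl}-P'_{kl}\big)=m^2\sum_{i,j}\Big(u_{ij}\log\frac{p_{ij}}{\mu_i\nu_j}-p_{ij}\Big).$$

By Theorem 2(1), the left side is largest at $P'=W'+\alpha mE_\pi$. This is the matrix that the proposed fit produces. □

Finally we consider tables of format $n\times\dots\times n$ with $d$ indices, with $D$ defined by summing over all cells. The model consists of the nonnegative arrays whose $d$ flattenings of format $n\times n^{d-1}$ all have rank at most $r$.

**Corollary 3.** *Fix a tree on $\{1,\dots,d\}$. For each edge $e=\{v,w\}$ with $v<w$, let $U_e=W_e+\alpha_eS_e$ be as in Theorem 2(1). Suppose that all edges use the same partition $\pi$, and that each $W_e$ has constant row sums. Put $P_e=W_e+\alpha_eE_\pi$. Then for the table*

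$$U(i_1,\dots,i_d)=\prod_eU_e(i_v,i_w),$$

*the divergence is minimized over the model by $\prod_eP_e(i_v,i_w)$.*

*Proof.* Rescale so that each $U_e$, and hence each $P_e$, is doubly stochastic. Normalize $U$ and a competitor $P$ of finite divergence to be probability distributions. Relabel the vertices so that every $v>1$ has exactly one earlier neighbor $v'$. Transposing where necessary, let the columns of $U_e$, for $e=\{v',v\}$, be indexed by $i_{v'}$.

Under $U$, each coordinate is uniform, and the conditional law of $i_v$ given the earlier coordinates is column $i_{v'}$ of $U_e$. The chain rule gives

$$D(U\|P)\ \ge\ \sum_{v>1}\mathbb E_U\,D\big(U(\cdot\mid i_{v'})\,\|\,P(\cdot\mid i_1,\dots,i_{v-1})\big).$$

In the $v$th term, the conditional laws under $P$ all lie in the column space of the $v$th flattening. Average them under $U$, conditionally on $i_{v'}$. The averages are the columns of a nonnegative matrix $Q$ of rank at most $r$. By convexity and Theorem 2(1), the $v$th term is at least

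$$\tfrac1nD(U_e\|Q)\ \ge\ \tfrac1nD(U_e\|P_e).$$

The normalized product of the $P_e$ attains all these bounds. It depends on each index only through its class, so it lies in the model. □

Theorem 1 bounds the likelihood of positive definite tables in general, but we have identified the maximum only for tables with the block structure described above. When the off-diagonal blocks are not constant, averaging over blocks can fail. For

$$U=\begin{pmatrix}2&1&1&0\\1&2&0&1\\1&0&2&1\\0&1&1&2\end{pmatrix},$$

averaging over the four $2\times2$ blocks gives $\sum u_{ij}\log p_{ij}=12\log\frac32-4\log2$. The rank 2 matrix $J+vv^T$ with $v=(1,0,0,-1)^T$ has the same total and gives the larger value $4\log2$.
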